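# The Cost of Toeplitz Structure in Compressed Sensing, with Applications to Sparse Channel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian matrix permits stable recovery of every $S$-sparse vector of length $n$ from $k=O(S\log(en/S))$ observations. In the identification of a linear, time-invariant system, the observation matrix has to be Toeplitz. Haupt, Bajwa, Raz and Nowak left open whether the resulting dependencies increase the number of observations required. This paper shows that at high sparsity levels they do, for every probe sequence and every reconstruction method. If $k/n$ is fixed in $(0,1)$, no $k\times n$ Toeplitz matrix has the restricted isometry property beyond sparsity $O(k/(\log n)^{3/10})$, and none supports uniform $\ell_1$ recovery beyond sparsity $O(k/(\log n)^{1/5})$. The obstruction applies to all matrices of small displacement rank, and we determine its exact extent. When $S=n^{1-o(1)}$, the Gaussian rate requires displacement rank of order $\log n$. Conversely, a stack of $O(\log n)$ random binary Toeplitz matrices attains the Gaussian rate at every sparsity level. In this regime, a sparse channel can therefore be estimated from the optimal number of samples with $\Theta(\log n)$ bursts of consecutive samples, and with no fewer.

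## I. Introduction

Compressed sensing (CS) recovers a nearly $S$-sparse vector $\beta$ of length $n$ from $k<n$ linear observations $X\beta$. If $X$ can be chosen freely, the number of observations needed for stable recovery has order $S\log(en/S)$, and matrices with independent Gaussian entries attain it [2], [3]. We call this order the *Gaussian rate*. In particular, a fixed fraction of $n$ observations suffices for all signals with a small fixed fraction of nonzero entries.

In system identification the matrix cannot be chosen freely. One sends a probe through an unknown linear, time-invariant (LTI) channel and records consecutive outputs, so $X$ is Toeplitz. Haupt, Bajwa, Raz and Nowak [1] proved that a random probe gives the restricted isometry property (RIP) when $k\gtrsim S^2\log n$. They pointed out that their argument could not tell whether the Toeplitz dependencies carry a real cost [1, Sec. IV-C]. Later work reduced the sufficient number of observations to $O(S\log^2S\log^2n)$ [4], [5]. These upper bounds leave open the possibility that a well-designed probe is as good as a Gaussian matrix.

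The main contribution of this paper is to rule that out. The lower bound makes no assumption on the energy, alphabet or distribution of the probe, and it applies to all decoders. It extends to samples collected in $r$ separate bursts, where it shows that the Gaussian rate forces
$$r+\log(en/S)\gtrsim\log n .$$
We also prove that $O(\log n)$ bursts always suffice. The two results match when $S=n^{1-o(1)}$.

The rest of this section gives background. Section II states the results for channel estimation. Section III proves the general lower and upper bounds. Section IV treats other time-invariant architectures, earlier work, and the limits of the method.

### A. Stable Recovery and the Null Space

Let $\sigma_S(\beta)$ be the $\ell_1$ distance from $\beta$ to the set of $S$-sparse vectors.

*Definition 1:* Let $\delta_S(X)$ be the supremum of $\big|\|X\beta\|_2^2-\|\beta\|_2^2\big|$ over $S$-sparse $\beta$ with $\|\beta\|_2\le1$. The matrix $X$ satisfies $RIP(S,\delta)$ if $\delta_S(X)\le\delta$.

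*Definition 2:* For $q\in\{1,2\}$, the matrix $X$ has the null space property $NSP_q(S,K)$ if
$$\|v\|_q\le K S^{1/q-1}\sigma_S(v)\qquad\text{for all }v\in\ker X .$$

The usual uniform recovery guarantees all imply one of these properties [2], [6].

*Lemma 1:*

1. If some decoder satisfies $\|\widehat\beta(X\beta)-\beta\|_q\le KS^{1/q-1}\sigma_S(\beta)$ for all $\beta$, then $NSP_q(S,K)$ holds.
2. If $\ell_1$ minimization recovers every $S$-sparse vector exactly, then $NSP_1(S,2)$ holds.
3. $RIP(2S,\delta)$ with $\delta<1$ implies $NSP_2\big(S,1+\sqrt{(1+\delta)/(1-\delta)}\big)$.
4. $NSP_2(S,K)$ implies $NSP_1(S,K+1)$.

*Proof:* Let $v\in\ker X$, and split it into blocks $v_0,v_1,\dots$ of $S$ entries in decreasing order of magnitude. For (1), apply the guarantee to $0$ and to $v$. For (2), the vectors $v_0$ and $v_0-v$ give the same observations, so $\|v_0\|_1\le\sigma_S(v)$. For (3), use $X(v_0+v_1)=-\sum_{j\ge2}Xv_j$ and $\sum_{j\ge2}\|v_j\|_2\le\sigma_S(v)/\sqrt S$. For (4), use $\|v\|_1\le\sqrt S\|v\|_2+\sigma_S(v)$. ■

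For a real matrix, $NSP_q(S,K)$ on the real kernel implies $NSP_q(S,2K)$ on the complex kernel. We therefore prove lower bounds over $\mathbb C$.

We use two further standard facts [2]. The first is
$$\sigma_S(\beta)\le S^{1-1/p}\|\beta\|_p\qquad(0<p\le1).\tag{1}$$
The second is the *volume bound*. Call a set $\eta$-separated if its pairwise distances exceed $\eta$. For a seminorm on a complex space of dimension $m$, an $\eta$-separated subset of a ball of radius $t$ has at most $(1+2t/\eta)^{2m}$ points. For a norm, the unit ball contains an $\eta$-separated set with at least $\eta^{-2m}$ points.

## II. Toeplitz Matrices and Channel Estimation from Bursts

Let $\beta=(\beta_0,\dots,\beta_{n-1})$ be the impulse response of a channel. As in the model without guard intervals in [1], a *burst* consists of consecutive outputs produced by a known probe. With $r$ bursts, the noiseless observations are
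$$y^{(i)}_t=\sum_{j=0}^{n-1}x^{(i)}_{t-j}\beta_j,\qquad 0\le t<\ell_i,\quad 1\le i\le r.\tag{2}$$
Thus $X$ is a stack of $r$ Toeplitz matrices with $k=\sum_i\ell_i$ rows in total. In the lower bounds the probes are arbitrary, and may be overlapping pieces of one sequence. Throughout,
$$\lambda=\log(en/k),\qquad\gamma_1=1/5,\qquad\gamma_2=3/10 .$$
The Gaussian rate can equivalently be written as $k\asymp S\lambda$.

### A. Estimation from One Burst

*Theorem 1:* Fix $\rho\in(0,1)$ and $K\ge1$. There are $c,C>0$, depending only on $\rho$ and $K$, with the following property. If a $k\times n$ Toeplitz matrix with $k\le\rho n$ and $\log n\ge C\lambda$ satisfies $NSP_q(S,K)$, then
$$k\ \ge\ c\,S\lambda\left(\frac{\log n}{\lambda}\right)^{\gamma_q}.$$

This is the case $r=1$ of Theorem 3 below. The loss relative to a Gaussian matrix is unbounded whenever $k=n^{1-o(1)}$. For example, let $k=\lfloor n/2\rfloor$ and fix any $\alpha>0$. For all large $n$ and every probe, some channel with at most $\alpha n$ paths is not recovered by $\ell_1$ minimization, even without noise.

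### B. Estimation from Several Bursts

*Theorem 2:*

1. For each $\delta\in(0,1)$ there is $B$ such that the following holds. Suppose that $r\ge B\log n$, that the bursts have equal length, and that $BS\log(en/S)\le k\le n$. Then independent equiprobable probe symbols $\pm k^{-1/2}$ give $RIP(2S,\delta)$ with probability at least $0.99$.
2. For all $B,K\ge1$ and $\rho\in(0,1)$ there is $c>0$ such that the following holds. If some choice of $r$ bursts and probes gives $NSP_1(S,K)$ with $k\le\min\{\rho n,\ BS\log(en/S)\}$, then
$$r\ \ge\ c\log n-\log(en/S).$$

Hence, if $S/n$ is below a small constant and $\log(n/S)=o(\log n)$, the least number of bursts that achieves the Gaussian rate has order exactly $\log n$.

*Proof:* Part 1 follows from Theorem 4 below and Markov's inequality.

For part 2, first note that $k\ge S$, since otherwise the kernel contains a nonzero $S$-sparse vector. Put $L=\log(en/S)$. Then
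$$\lambda\le L=\lambda+\log(k/S)\le\lambda+\log B+L/2 .$$
It follows that $k\le2B(1+\log B)S\lambda$. By Theorem 3, the ratio $\log n/(r+\lambda)$ is then bounded in terms of $B,K,\rho$. Since $\lambda\le L$, the claim follows. ■

## III. Logarithmic Displacement Rank Is Necessary and Sufficient

The lower bound uses only one feature of (2), a form of the displacement structure of Kailath, Kung and Morf [7].

*Definition 3:* A $k\times n$ matrix with columns $X_0,\dots,X_{n-1}$ has *displacement rank at most $r$* if, for some $k\times k$ matrix $A$, the vectors $X_{j+1}-AX_j$, $0\le j\le n-2$, span a space of dimension at most $r$.

For (2), let $A$ shift each burst down by one place. Then $X_{j+1}-AX_j$ is supported on the first rows of the bursts, so the displacement rank is at most $r$.

### A. Arbitrary Probes

We will construct a compressible vector in the kernel. Rational filters first show that the $k$ observations must be shared among the frequency bands. Many bands therefore contain a signal that is almost invisible to $X$. By pigeonholing, many of these signals have the same envelope, and their carrier frequencies contain a large combinatorial cube. Summing over the cube multiplies the envelope by a sharply peaked product.

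Throughout this subsection, $X$ has displacement rank at most $r$ and $k\le\rho n$. Set
$$\kappa=\frac{1-\rho}5,\qquad T=r+\lambda,\qquad\Gamma=\frac{\log n}{T}.$$
The constants $c,C$ may depend on $\rho$ and on the constant $K$ in Theorem 3. We assume that $\Gamma$ is sufficiently large in terms of $\rho$ and $K$. Let $d$ be the largest integer with
$$2^{d+2}d^8\le\Gamma,\qquad\text{and put}\qquad\epsilon=4^{-d},\quad\eta=\epsilon^{1/\kappa^2}.\tag{3}$$
Since $\Gamma\le\log n$, both $d$ and $n$ are large. We have $k\ge n^{1-1/\Gamma}$ and $d^2T\le\log n$. Bertrand's postulate therefore gives a prime $w$ with
$$d^2T\le k/w\le2d^2T,\qquad w\ge\sqrt n.\tag{4}$$

Keep only the first $N=wR$ columns of $X$, where $R=\lfloor n/w\rfloor$. This preserves the bound on the displacement rank and the null space properties. Moreover,
$$N\ge(1-\kappa)n,\qquad k\le(1-4\kappa)N,\qquad R\ge d^2 .$$
Index the coordinates by $\mathbb Z_N$. Let $V\subset\mathbb C^N$ be the kernel, and define
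$$\nu(\beta)=\min_{v\in V}\|\beta-v\|_1 .$$

Let $\mathcal H$ be the span of the characters $t\mapsto e^{i\theta t}$ with $\theta\in(2\pi/N)\mathbb Z$ and $|\theta|\le(1-\kappa)\pi/w$. Its dimension lies between $(1-2\kappa)R$ and $R$. Write $\mathcal B$ for its $\ell_1$ unit ball. For $a\in\mathbb Z_w$, define the modulation
$$(E_a\phi)(t)=e^{2\pi iat/w}\phi(t).$$

For a $2\pi$-periodic function $h$, let $h(D)$ be the operator that multiplies the character of frequency $\theta$ by $h(\theta)$. Suppose that $h$ is Lipschitz, vanishes outside an arc of length $2\pi/w$, and satisfies $|h|\le h_0$ and $|h'|\le h_0w$. By Cauchy–Schwarz and Parseval, its Fourier coefficients $c_j$ obey
$$\sum_j|c_j|\le\Big(\sum_j\frac1{1+j^2/w^2}\Big)^{1/2}\Big(\frac{2h_0^2}{w}\Big)^{1/2}\le3h_0 .$$
Since $h(D)$ is a combination of cyclic shifts with coefficients $c_j$,
$$\|h(D)\|_{1\to1}\le3h_0,\qquad\|h(D)\|_{\infty\to\infty}\le3h_0.\tag{5}$$
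Let $\omega$ be the trapezoidal function that equals $1$ for $|\theta|\le(1-\kappa)\pi/w$ and vanishes outside the arc $I=\{|\theta|\le(1-\kappa/2)\pi/w\}$.

The first lemma gives filters that separate the bands and almost preserve the kernel.

*Lemma 2:* There are linear operators $F_a$ on $\mathbb C^N$, for $a\in\mathbb Z_w$, such that
$$\dim\big((V+F_aV)/V\big)\le\kappa k/w\tag{6}$$
and, for every family $(\phi_b)_{b\in\mathbb Z_w}$ in $\mathcal B$,
$$\Big\|F_a\sum_bE_b\phi_b-E_a\phi_a\Big\|_1\le\eta/16.\tag{7}$$

*Proof:* We use Butterworth filters of an order $M$ to be chosen. Put
$$u(\theta)=\frac{\sin(\theta/2)}{\sin(\pi/2w)},\qquad f=\frac1{1+u^{2M}},\qquad F_a=E_af(D)E_{-a}.$$
We have $|u'|\le w/2$. Because $w$ is large, $|u|\le1-\kappa/4$ on $I$, and there
$$|f-1|\le u^{2M},\qquad|f'|\le Mw|u|^{2M-1}.$$
On $I+2\pi j/w$ with $1\le|j|\le(w-1)/2$, we have $|u|\ge\max\{1+\kappa/4,\ |j|/2\}$, and there
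$$|f|\le u^{-2M},\qquad|f'|\le Mw\,u^{-2M}.$$
Apply (5) to $(f-1_{j=0})\,\omega(\cdot-2\pi j/w)$. For $\phi\in\mathcal B$ this gives
$$\|f(D)E_j\phi-1_{j=0}\,\phi\|_1\le\frac{CMe^{-cM}}{1+j^2}.$$
Summing over $j$ proves (7) for some $M\le C\log(1/\eta)\le Cd$.

Let $Z$ be the cyclic shift $e_j\mapsto e_{j+1}$. The matrix $XZ-AX$ has rank at most $r+1$, and $XZv=(XZ-AX)v$ for $v\in V$. So the condition $Zv\in V$ imposes at most $r+1$ linear constraints on $v\in V$. Iterating, the space $\{v:v,Zv,\dots,Z^{2M}v\in V\}$ has codimension at most $2M(r+1)$ in $V$. Its image $U$ under $Z^M$ satisfies $Z^jU\subset V$ for $|j|\le M$.

The function $1/f$ is a trigonometric polynomial of degree $M$. Hence $F_a^{-1}$ is a combination of the $Z^j$ with $|j|\le M$, and $F_a^{-1}U\subset V$. Thus $F_a$ maps a subspace of $V$ of codimension at most $2M(r+1)$ into $V$. Finally, $2M(r+1)\le CdT\le\kappa k/w$ by (4). ■

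Let $\mathcal N_a$ be the largest size of a subset of $\mathcal B$ that is $\eta$-separated for the seminorm $\phi\mapsto\nu(E_a\phi)$. It counts the signals in band $a$ that $X$ can tell apart.

*Lemma 3:* At least $\kappa w/2$ indices $a$ satisfy
$$\log\mathcal N_a\le2(1+2\kappa)\frac kw\log\frac{33}\eta.\tag{8}$$

*Proof:* Let $W_a=V+F_aV$, and let $\nu_a$ be the $\ell_1$ distance to $W_a$. Choose a set $\Phi_a\subset\mathcal B$ attaining $\mathcal N_a$. Let $\Phi_a'$ be a maximal subset of $\Phi_a$ that is $\eta/4$-separated for $\nu_a\circ E_a$.

Fix $\phi_0\in\Phi'_a$, and consider the $\phi\in\Phi_a$ with $\nu_a(E_a(\phi-\phi_0))\le\eta/4$. For each of them, choose a point of $W_a$ within $\ell_1$ distance $\eta/4$ of $E_a(\phi-\phi_0)$. In the space $W_a/V$ with norm $\nu$, these points are $\eta/2$-separated and lie in the ball of radius $3$. By (6) there are at most $(13/\eta)^{2\kappa k/w}$ of them. Maximality of $\Phi'_a$ then gives
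$$\mathcal N_a\le|\Phi'_a|\,(13/\eta)^{2\kappa k/w}.$$

Now define
$$\nu_*(\beta)=\max_a\nu_a(F_a\beta).$$
This seminorm vanishes on $V$, so it is defined on a quotient of dimension at most $k$. Consider all sums $\sum_aE_a\phi_a$ with $\phi_a\in\Phi'_a$. By (7), each has $\nu_*\le2$. Two sums that differ in some component are at $\nu_*$-distance greater than $\eta/4-2\eta/16=\eta/8$. Therefore
$$\prod_a|\Phi'_a|\le(33/\eta)^{2k}.$$
The average of $\log\mathcal N_a$ is thus at most $2(1+\kappa)(k/w)\log(33/\eta)$. Markov's inequality finishes the proof. ■

Next we find one compressible envelope that is almost invisible in many bands. Put
$$S_0=d^5k/\lambda .$$

*Lemma 4:* There are $\phi\in\mathcal H$ and $\Lambda\subset\mathbb Z_w$ with $|\Lambda|\ge2w\,e^{-d^8T}$ such that
$$\|\phi\|_1=1,\qquad\|\phi\|_{2/3}\le\sqrt{S_0},\qquad\nu(E_a\phi)\le2\epsilon\quad\text{for all }a\in\Lambda .$$

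*Proof:* We give a list of at most $e^{Cd^7T}$ vectors with the first two properties, such that each $a$ satisfying (8) has $\nu(E_a\phi)\le2\epsilon$ for some $\phi$ in the list. The lemma then follows from Lemma 3 and the pigeonhole principle.

*Case 1: $N/k<d^4$.* The list is an $\epsilon$-net of the $\ell_1$ unit sphere of $\mathcal H$. Since $R\le2d^6T$, its size is at most $(3/\epsilon)^{2R}\le e^{Cd^7T}$. Here $\lambda\le d$, so every member satisfies $\|\phi\|_{2/3}\le\sqrt N\le\sqrt{S_0}$.

The ball $\mathcal B$ contains a set that is $\eta/\epsilon$-separated in $\ell_1$ and whose size has logarithm at least
$$2R(1-2\kappa)(\kappa^{-2}-1)\log(1/\epsilon).$$
Since $k/w\le(1-4\kappa)R$ and $33\le1/\epsilon$, the right side of (8) is at most
$$2R(1-2\kappa-8\kappa^2)(\kappa^{-2}+1)\log(1/\epsilon),$$
which is smaller. So two members of the set have a difference $\psi$ with $\nu(E_a\psi)\le\eta<\epsilon\|\psi\|_1$. Normalize $\psi$ and take the nearest point of the net.

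*Case 2: $N/k\ge d^4$.* Let $J=\lceil R/4\rceil$ and take the Fejér pulse
$$\psi(t)=\Big|\frac1J\sum_{j=0}^{J-1}e^{2\pi ijt/N}\Big|^2 .$$
It lies in $\mathcal H$, and $\|\psi\|_1=N/J\in[2w,4w]$. Also $\psi(t)\le\min\{1,4w^2/t^2\}$ for $|t|\le N/2$. Hence $\sum_t\psi(t)^{2/3}\le Cw$, and at least nine tenths of the mass of $\psi$ lies in $|t|<50w$. The translates $\psi_j=\psi(\cdot-100wj)$, for $0\le j<R'=\lfloor R/100\rfloor$, therefore satisfy
$$\Big\|\sum_jc_j\psi_j\Big\|_1\ge\frac45\|\psi\|_1\sum_j|c_j|.\tag{9}$$

Let $s=\lceil d^2k/(w\lambda)\rceil$. By (4), $s\le2d^2k/(w\lambda)$. In the present case $R'/(4s)\ge(N/k)^{1/3}$ and $\log(N/k)\ge\lambda/2$. For $s<R'$, there is a family of at least $(R'/4s)^{s/2}$ subsets of $\{0,\dots,R'-1\}$, each of size $s$, whose pairwise intersections have fewer than $s/2$ elements [3]. For each set $G$ in this family, put
$$\phi_G=\frac1{s\|\psi\|_1}\sum_{j\in G}\psi_j\in\mathcal B .$$
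By (9), distinct $\phi_G$ are at $\ell_1$ distance at least $4/5$. The list consists of their normalized differences. Each satisfies $\|\phi\|_{2/3}\le C\sqrt{sw}\le\sqrt{S_0}$. The logarithm of the size of the list is at most
$$2s\log(eR/s)\le4s\lambda\le16d^4T .$$

The logarithm of the number of sets $G$ is at least $d^2k/(12w)$, while the right side of (8) is at most $Cdk/w$. So for each $a$ satisfying (8) there are $G\ne G'$ with $\nu(E_a(\phi_G-\phi_{G'}))\le\eta$. Their normalized difference has the required property. ■

The next lemma is Szemerédi's cube lemma [8], with an added independence condition.

*Lemma 5:* Fix an integer $H\ge1$. If $\Gamma$ is large enough, there are $a_0,\alpha_1,\dots,\alpha_d\in\mathbb Z_w$ such that $a_0+\sum_{j\in G}\alpha_j\in\Lambda$ for every $G\subset\{1,\dots,d\}$, and
$$\sum_jh_j\alpha_j\ne0\quad\text{for all nonzero }h\in\mathbb Z^d\text{ with }\|h\|_\infty\le H.\tag{10}$$

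*Proof:* Put $\tau=e^{-d^8T}$. By (3) and (4),
$$w\tau^{2^d}\ge n^{1/4}\ge(2H+1)^d .$$
Starting from $\Lambda_0=\Lambda$, we construct sets $\Lambda_j=\Lambda_{j-1}\cap(\Lambda_{j-1}-\alpha_j)$ with $|\Lambda_j|\ge2w\tau^{2^j}$.

Since $w>H$ is prime, condition (10) forbids at most $(2H+1)^d\le|\Lambda_{j-1}|/2$ values of $\alpha_j$, given the earlier choices. We have
$$\sum_\alpha|\Lambda_{j-1}\c(\Lambda_{j-1}-\alpha)|=|\Lambda_{j-1}|^2,$$
where the summand is the size of the intersection of the two sets. The forbidden values contribute at most half of this sum. So some allowed value gives $|\Lambda_j|\ge|\Lambda_{j-1}|^2/(2w)\ge2w\tau^{2^j}$. Finally, take any $a_0\in\Lambda_d$. ■

We can now prove the first main result.

*Theorem 3:* Fix $\rho\in(0,1)$ and $K\ge1$. There are $c,C>0$, depending only on $\rho$ and $K$, with the following property. Let $X\in\mathbb C^{k\times n}$ have displacement rank at most $r$, where $k\le\rho n$ and $\log n\ge C(r+\lambda)$. If $X$ satisfies $NSP_q(S,K)$, then
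$$k\ \ge\ c\,S\lambda\left(\frac{\log n}{r+\lambda}\right)^{\gamma_q}.$$

*Proof:* Take $\phi$ and $\Lambda$ from Lemma 4. Apply Lemma 5 with an absolute constant $H\ge2$ specified below. For $\zeta_1,\dots,\zeta_d$ on the unit circle, put
$$z_j(t)=\zeta_je^{2\pi i\alpha_jt/w},\qquad\beta=(E_{a_0}\phi)\prod_{j=1}^d(1+z_j).$$
Expanding the product writes $\beta$ as a sum of $2^d$ unimodular multiples of vectors $E_a\phi$ with $a\in\Lambda$. So for every $\zeta$ there is $v\in V$ with
$$\|v-\beta\|_1\le2^{d+1}\epsilon=2^{1-d}.\tag{11}$$

Let $\mu_p=\big(\int|1+z|^p\big)^{1/p}$, with integrals taken against the uniform probability measure on the unit circle. In particular $\mu_1=4/\pi$. If the $\zeta_j$ are independent and uniform, then so are the $z_j(t)$ for each $t$. Hence $\mathbb E\|\beta\|_p^p=\mu_p^{pd}\|\phi\|_p^p$. For $p\in[2/3,1]$, Hölder's inequality and Lemma 4 give $\|\phi\|_p\le S_0^{1/p-1}$. For any one such $p$, we can therefore choose $\zeta$ so that
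$$\|\beta\|_p\le\mu_p^d\,S_0^{1/p-1}.\tag{12}$$

We next construct test vectors that bound $\beta$ from below for every $\zeta$. By (1), at least half of $\|\phi\|_1$ lies on a set $U$ of at most $5S_0$ coordinates. Let $\chi=\omega(D)(1_U\operatorname{sgn}\phi)$. The operator $\omega(D)$ is self-adjoint and fixes $\phi$. Using (5) and $0\le\omega\le1$, we obtain
$$\langle\phi,\chi\rangle\ge\tfrac12,\qquad\|\chi\|_\infty\le C,\qquad\|\chi\|_2\le\sqrt{5S_0}.$$
For a trigonometric polynomial $g$ of degree less than $H$, put
$$\chi_g=(E_{a_0}\chi)\prod_{j=1}^dg(z_j).$$
Both $\phi\bar\chi$ and $|\chi|^2$ have all their frequencies in $|\theta|<2\pi/w$. They are therefore orthogonal to $e^{2\pi iat/w}$ whenever $a\ne0$ in $\mathbb Z_w$. By (10), only the constant monomial in $z_1,\dots,z_d$ contributes to the following inner products:
$$\langle\beta,\chi_g\rangle=\langle\phi,\chi\rangle\Big(\int(1+z)\bar g\Big)^d,\qquad\|\chi_g\|_2^2=\|\chi\|_2^2\Big(\int|g|^2\Big)^d.\tag{13}$$

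*The case $q=2$.* Use (12) with $p=1$, and take $g=1+z$. Then $\|v\|_1\le2(4/\pi)^d$. Since $\|\chi_g\|_\infty\le C2^d$, equations (11) and (13) give
$$|\langle v,\chi_g\rangle|\ge2^{d-1}-C\ge2^{d-2},\qquad\text{so}\qquad\|v\|_2\ge\frac{c\,2^{d/2}}{\sqrt{S_0}} .$$
The null space property gives $\|v\|_2\le K\|v\|_1/\sqrt S$. Therefore
$$S\le CS_0(\pi^2/8)^{-d}.\tag{14}$$

*The case $q=1$.* We have $\mu_p^p=\frac2\pi\int_0^{\pi/2}(2\cos x)^p\,dx$ and $\int_0^{\pi/2}\cos x\log\cos x\,dx=\log2-1$. So the derivative of $\log\mu_p$ at $p=1$ is $\log(\pi/e)$, and
$$\lim_{p\uparrow1}(\mu_1/\mu_p)^{p/(1-p)}=\pi/e>1.15 .$$
Fix $p\in[2/3,1)$ for which this expression exceeds $1.15$.

Let $g$ be a Fejér mean of $(1+z)/|1+z|$. Then $|g|\le1$, and $\mu_*=|\int(1+z)\bar g|$ tends to $\mu_1$ as the degree grows. Fix a degree for which $\mu_*>1$ and $(\mu_*/\mu_p)^{p/(1-p)}\ge1.15$. Take $H$ larger than this degree.

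By (13), $\|\beta\|_1\ge c\mu_*^d$. The null space property, together with (1), (11) and (12), yields
$$c\mu_*^d-2^{1-d}\le\|v\|_1\le K\sigma_S(v)\le K\mu_p^d(S_0/S)^{1/p-1}+K2^{1-d}.$$
Since $d$ is large, it follows that
$$S\le CS_0\,(1.15)^{-d}.\tag{15}$$

To finish, note that $\pi^2/8>2^{3/10}$ and $1.15>2^{1/5}$. The maximality of $d$ gives $\Gamma<2^{d+3}(d+1)^8$. The two strict inequalities absorb all powers of $d$, so (14) and (15) give $S\le C(k/\lambda)\Gamma^{-\gamma_q}$. ■

### B. Random Binary and Gaussian Probes

We now prove the converse. In this subsection constants are absolute, and $\Sigma$ denotes the set of real $S$-sparse vectors in the Euclidean unit ball. The auxiliary notation of Section III-A is no longer in force.

We use two published results.

- **Talagrand's transportation inequality [9].** Suppose $z$ has density $f$ with respect to standard Gaussian measure. Let $\Psi$ be the increasing triangular map, built from successive conditional distribution functions, for which $\Psi(z)$ is standard Gaussian. Then $\mathbb E\|z-\Psi(z)\|_2^2\le2\,\mathbb E\log f(z)$.
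- **The Sudakov–Fernique inequality [10].** If centered Gaussian processes satisfy $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Y'_s-Y'_t)^2$ for all $s,t$, then $\mathbb E\sup Y\le\mathbb E\sup Y'$.

The following lemma makes the cost of choosing a support and the cost of choosing frequencies enter additively.

*Lemma 6:* Let $L_1,\dots,L_J:\mathbb R^n\to\mathbb R^m$ be linear maps. Suppose that $\|L_\theta e_j\|_2\le\mu$ for all $\theta,j$, and that $\sum_\theta\|L_\theta\beta\|_2^2\le Q^2$ on $\Sigma$. If $g_1,\dots,g_J$ are independent standard Gaussian vectors, then
$$\mathbb E\sup_{\beta\in\Sigma}\Big(\sum_\theta\langle g_\theta,L_\theta\beta\rangle^2\Big)^{1/2}\le C\mu\sqrt{S\log(en/S)}+CQ\sqrt{\log(2J)} .$$

*Proof:* The points of $(2J)^{-1}\mathbb Z^J$ in the Euclidean unit ball form a $1/2$-net of that ball. So it suffices to bound
$$\mathbb E\sum_\theta\xi_\theta\langle g_\theta,L_\theta\beta\rangle,$$
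where $\xi$ in this net and $\beta\in\Sigma$ are measurable maximizers.

List the indices as $\theta_1,\dots,\theta_J$ in decreasing order of $|\xi_\theta|$, breaking ties by index. Write $a_i=\xi_{\theta_i}$ and $z_i=g_{\theta_i}$. The label $o_i=(\theta_i,a_i)$ takes at most $W=J(4J+1)$ values. Reveal the variables in the order
$$o_1,\ z_1,\ o_2,\ z_2,\ \dots,$$
and let $\mathcal F_i$ be generated by those preceding $z_i$. Let $p_i$ be the conditional probability of the observed label $o_i$ given its past. Let $f_i$ be the conditional density of $z_i$ given $\mathcal F_i$, relative to Gaussian measure and evaluated at $z_i$.

For fixed values of $o_1,\dots,o_j$, the indices $\theta_1,\dots,\theta_j$ are fixed and distinct. The probability that these labels occur and $(z_1,\dots,z_j)$ lies in a given set is therefore at most the Gaussian measure of that set. Hence the densities exist, and almost surely
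$$\prod_{i\le j}p_if_i\le1\qquad\text{for every }j .$$
Since the weights $a_i^2$ decrease, summation by parts gives
$$\sum_ia_i^2\log f_i\le\sum_ia_i^2\log\frac1{p_i}\le\log(JW)+\sum_i\frac1{JWp_i}.$$
In the second inequality we used $\sum_ia_i^2\le1$ and $\log x\le x$. Since $\mathbb E[1/p_i]\le W$, the right side has expectation at most $\log(JW)+1$.

Apply the transportation inequality conditionally on $\mathcal F_i$. This gives an $\mathcal F_{i+1}$-measurable vector $z_i'$ that is standard Gaussian given $\mathcal F_i$. Because $a_i$ is $\mathcal F_i$-measurable,
$$\mathbb E\sum_ia_i^2\|z_i-z_i'\|_2^2\le2\log(JW)+2.\tag{16}$$
Put $Y=\sum_ia_iL_{\theta_i}^{\mathsf T}z_i'$. By Cauchy–Schwarz,
$$\sum_ia_i\langle z_i,L_{\theta_i}\beta\rangle\le\langle Y,\beta\rangle+Q\Big(\sum_ia_i^2\|z_i-z_i'\|_2^2\Big)^{1/2}.\tag{17}$$

Each coordinate $Y_j$ is a sum of conditionally centered Gaussian increments whose conditional variances add up to at most $\mu^2$. Thus $\mathbb Ee^{tY_j}\le e^{t^2\mu^2/2}$ for all real $t$, and so $\mathbb Ee^{Y_j^2/(4\mu^2)}\le\sqrt2$. Jensen's inequality, applied to the $S$ largest coordinates, gives
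$$\exp\Big(\frac{\mathbb E\sup_{\beta\in\Sigma}\langle Y,\beta\rangle^2}{4\mu^2S}\Big)\le\frac{\sqrt2\,n}{S}.$$
Combining this with (16) and (17) proves the lemma. ■

The second main result follows.

*Theorem 4:* Let $X$ be a stack of $r$ Toeplitz matrices of size $\ell\times n$, where $k=r\ell\le n$ and $n\ge2$. Suppose the probe symbols are independent, and are either all $\mathcal N(0,1/k)$ or all equiprobable $\pm k^{-1/2}$. Put
$$\varepsilon=\sqrt{\frac{S\log(en/S)}k}+\sqrt{\frac{\log n}r}.$$
There are absolute constants $c,C>0$ such that $\mathbb E\,\delta_S(X)\le C\varepsilon$ whenever $\varepsilon\le c$.

*Proof:* Let $G$ and $\tilde G$ be independent copies of the Gaussian version of $X$, and set
$$\Delta=\mathbb E\sup_{\beta\in\Sigma}|\langle G\beta,\tilde G\beta\rangle| .$$
We first reduce the theorem to a bound on $\Delta$ by standard decoupling. We have
$$\|G\beta\|_2^2-\|\tilde G\beta\|_2^2=\langle(G+\tilde G)\beta,(G-\tilde G)\beta\rangle .$$
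Jensen's inequality and rotation invariance therefore give $\mathbb E\delta_S(G)\le2\Delta$.

For binary probes, collect the signs in a vector $x$ and write $\|X\beta\|_2^2=x^{\mathsf T}A_\beta x$. The diagonal terms add up to exactly $\|\beta\|_2^2$. The remaining terms equal four times the average, over all index sets $U$, of
$$\sum_{u\in U,\ u'\notin U}(A_\beta)_{uu'}x_ux_{u'} .$$
Let $\tilde x$ be an independent copy of $x$. For fixed $U$, this process in $\beta$ has the same law as $\mathbb E[x^{\mathsf T}A_\beta\tilde x\mid x_U,\tilde x_{U^c}]$. Hence $\mathbb E\delta_S(X)\le4\,\mathbb E\sup_\beta|x^{\mathsf T}A_\beta\tilde x|$. Writing each Gaussian as a sign times its modulus, and applying Jensen's inequality again, bounds the right side by $2\pi\Delta$.

It remains to show that $\Delta\le C\varepsilon$. Condition on $\tilde G$. Split $y=\tilde G\beta$ into its bursts $y^1,\dots,y^r$, and split $\beta$ into consecutive segments $\beta^b$ of length $\ell$. Pad all these pieces with zeros to length $2\ell$ and take their unitary discrete Fourier transforms. At each of the $2\ell$ frequencies $\theta$, form
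$$\hat y_\theta=(\hat y^i(\theta))_i,\qquad\hat\beta_\theta=(\hat\beta^b(\theta))_b,\qquad L_\theta\beta=(\hat y_\theta,\hat\beta_\theta).$$
We regard $L_\theta$ as a real linear map. By Parseval's identity, Lemma 6 applies with
$$Q^2=2+\delta_S(\tilde G),\qquad\mu=\max_{\theta,j}\|L_\theta e_j\|_2 .$$

To bound $\mu$, note that
$$\|L_\theta e_j\|_2^2=\frac1{2\ell}+\frac1k\sum_{i=1}^r|\gamma_i|^2,$$
where the $\gamma_i$ are independent complex-valued centered Gaussians with $\mathbb E|\gamma_i|^2=1/2$. In particular $\mathbb Ee^{|\gamma_i|^2/2}\le\sqrt2$. Taking the maximum over the $2\ell n$ pairs $(\theta,j)$, and using $r\ge\log n$, we get
$$\mathbb E\mu^2\le C(r+\log n)/k\le Cr/k.\tag{18}$$

Conditionally on $\tilde G$, the process $P_\beta=\langle G\beta,y\rangle$ is centered Gaussian. The coefficient of the probe symbol $x^{(i)}_u$ in it is
$$(y^i\star\beta)(u)=\sum_ty^i_t\beta_{t-u}.$$
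This sequence is a sum of shifted copies of the sequences $y^i\star\beta^b$, and at most two copies overlap at any point. Each $y^i\star\beta^b$ is supported on $2\ell-1$ consecutive points and has Fourier transform $\sqrt{2\ell}\,\hat y^i\,\overline{\hat\beta^b}$. With $y'=\tilde G\beta'$, it follows that
$$\mathbb E_G(P_\beta-P_{\beta'})^2\le\frac{4\ell}k\sum_\theta\big\|\hat y_\theta\hat\beta_\theta^*-\hat y'_\theta(\hat\beta'_\theta)^{*}\big\|_F^2.\tag{19}$$

The matrix $\hat y_\theta\hat\beta_\theta^*$ is a block of $(L_\theta\beta)(L_\theta\beta)^*$. Also, any two complex vectors $u,u'$ satisfy
$$\|uu^*-u'u'^*\|_F^2\le2\big\|\,\|u\|_2u-\|u'\|_2u'\,\big\|_2^2 .$$
Indeed, expanding both sides shows that the right side exceeds the left by at least $2(\|u\|_2\|u'\|_2-|\langle u,u'\rangle|)^2$. By (19), the Sudakov–Fernique inequality, Cauchy–Schwarz and Lemma 6,
$$\begin{aligned}\mathbb E_G\sup_\Sigma P_\beta&\le\sqrt{\frac8r}\ \mathbb E_g\sup_\Sigma\sum_\theta\|L_\theta\beta\|_2\langle g_\theta,L_\theta\beta\rangle\\&\le\frac{CQ}{\sqrt r}\Big(\mu\sqrt{S\log(en/S)}+Q\sqrt{\log n}\Big).\end{aligned}$$

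Since $P_0=0$ and the process is symmetric, inserting absolute values costs a factor of at most $2$. Average over $\tilde G$ and use Cauchy–Schwarz and (18). The result is
$$\Delta\le C\varepsilon\,\mathbb EQ^2\le C\varepsilon(2+2\Delta).$$
As $\Delta$ is finite, this gives $\Delta\le C'\varepsilon$ once $\varepsilon$ is small enough. ■

*Remark 1:* The Fourier decomposition in the proof also gives a fast algorithm. Once the transforms of the probe segments have been computed, $X\beta$ can be evaluated in $O(n\log(2\ell)+nr)$ operations. For fixed $\delta$, Theorem 4 therefore gives binary RIP matrices with $O(S\log(en/S))$ rows and multiplication time $O(n\log n)$, for all $S$ up to a constant multiple of $n$.

## IV. Discussion

### A. Other Time-Invariant Architectures

Theorem 3 and the second part of Theorem 2 use only the displacement rank. They are also unaffected by reordering the columns. They therefore cover the following systems.

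- **Fourier and Vandermonde measurements.** If $X_{tj}=z_t^j$ for arbitrary complex nodes $z_t$, the displacement rank is $0$. No choice of pilot frequencies, on or off a grid, avoids the lower bound.
- **Linear state-space encoders.** The matrix $[b,Ab,\dots,A^{n-1}b]$ has displacement rank $0$ for all $A$ and $b$. This limits the sparse inputs that a linear recurrent network can store, in the model of [11].
- **Filtering followed by downsampling.** If $X_{tj}=x_{mt-j}$, as in [12], grouping the columns modulo $m$ gives displacement rank at most $m$.
- **Subspaces with a symmetry.** Suppose $\ker X$ is invariant under a coordinate permutation with $m$ cycles. Ordering the columns along the cycles gives displacement rank at most $m-1$.

The last example has a geometric consequence. Suppose a subspace of proportional dimension satisfies $\|v\|_2\le K\|v\|_1/\sqrt n$ for a fixed $K$. Any matrix with this kernel has $NSP_1(\lfloor n/4K^2\rfloor,2)$. So every coordinate permutation that preserves the subspace has $\Omega(\log n)$ cycles.

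### B. Relation to Earlier Work

For a fixed set of samples of a random convolution, the bound of [1] was improved by Rauhut, Romberg and Tropp [4] and by Krahmer, Mendelson and Rauhut [5]. Mendelson, Rauhut and Ward [13] obtained stable recovery at the Gaussian rate for $S\lesssim\sqrt{n/\log n}$, using random sample locations. For randomly sampled rows of a Fourier-type matrix, Burstein, Iosevich and Krause [14] recently obtained the RIP from $O(S\log(2S)\log(2en/S))$ rows.

Lower bounds above the Gaussian rate are known for *randomly* subsampled Fourier and Hadamard matrices [15], [16]. The closest precedent for a bound that holds for every design is Bourgain's observation, reported in [17], on the Walsh system. Every dense set of Walsh characters contains a coset of a subgroup of logarithmic size, so its span contains a sparse vector. Lemma 5 and the Riesz product in Theorem 3 adapt this idea to cyclic groups. The main additional difficulty is that the kernel of a Toeplitz matrix need not contain a single character. Lemmas 2–4 overcome this. We know of no earlier lower bound above the Gaussian rate that holds for all Toeplitz matrices.

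Several other ingredients have earlier sources. Packing in an $\ell_1$ quotient is the method of Foucart, Pajor, Rauhut and Ullrich [3]. Rational functions are a standard tool for matrices with displacement structure [18]. The sequential coupling in Lemma 6 follows Marton [19] and Talagrand [9], here in an order that depends on the maximizer. Bounding the effect of a data-dependent choice by its entropy is in the spirit of Russo and Zou [20].

Theorem 4 is related to RIP bounds for random block diagonal matrices [21] and to fast RIP constructions [22], [23]. Those results have extra logarithmic factors in the number of rows, or need $S$ to be at most about $\sqrt n$ to reach multiplication time $O(n\log n)$.

### C. Limits of the Results

The order $\log n$ for the number of bursts is sharp, but we do not claim that the exponents $1/5$ and $3/10$ are. For one burst and fixed $k/n$, the smallest ratio $k/S$ compatible with the RIP is at least of order $(\log n)^{3/10}$ and is at most polylogarithmic by [5]. Its exact order is not determined here. In particular, Theorem 1 is compatible with the order $S\log n$ suggested in [1], and it adds nothing to the classical lower bound when $S\le n^{1-c}$ for a fixed $c>0$.

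The lower bounds are asymptotic and concern recovery of *all* sparse channels. They do not conflict with the Gaussian-like behavior observed for structured matrices on typical signals [24]. Finally, Theorem 2 counts recorded samples. Each independent burst has its own probe, so using more bursts lengthens the training signal.
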